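\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Non}{N_{\mathrm{on}}}

\begin{document}
\title{Fundamental Limits of Primal-Dual Decomposition for Non-convex Two-Stage Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual decomposition summarizes the long-term stage of a two-stage stochastic program by one decision $x\in\R^{n_x}$ and one multiplier $\lambda\in\R^m$, and leaves each realized state to a local solver. We determine how large such a summary must be when the problem is smooth but non-convex and is accessed through values and derivatives. Under a linearized Slater condition, some pair $(x,\lambda)$ always induces an $\eps$-KKT solution. Our main theorem shows that no summary of comparable size can be found efficiently. Any method that makes at most $e^{cn_x}$ queries in each stage must pass $\Omega((n_x+m)/\eps^2)$ bits to the short-term solver. Moreover, however long the message is, the solver must evaluate the realized state at $\Omega(1/\eps^2)$ different values of $x$. In particular, every method that solves only the subproblem at the chosen $x$ needs exponentially many queries, already at constant accuracy. An unrolled network with untied layers, trained with polynomially many queries, attains both bounds, up to a factor $\log(1/\eps)$ in the message length when $m>0$. Thus, in the worst case, an efficiently computable policy is as long as the whole optimization trajectory.
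\end{abstract}

\section{Introduction}

This paper studies the two-stage stochastic program
\begin{align}
\cP:\ \min_{x,\,y(\cdot)}\ & f_0(x,y)\triangleq\E[g_0(x,y(\xi),\xi)],\label{eq:P}\\
\text{s.t. }\ & f_i(x,y)\triangleq\E[g_i(x,y(\xi),\xi)]\le0,\quad i=1,\dots,m.\nonumber
\end{align}
The \emph{long-term variable} $x\in\X\subset\R^{n_x}$ is fixed before the random state $\xi$ is seen, and the \emph{short-term variable} $y(\xi)\in\Y\subset\R^{n_y}$ is chosen afterwards. All functions are smooth and may be non-convex. Two-timescale beamforming is a typical instance: $x$ is an analog precoder, $y(\xi)$ is the digital precoder for channel $\xi$, and the constraints prescribe average rates.

A policy $y(\cdot)$ is infinite-dimensional, so a practical method represents it by a finite message and a solver. The long-term stage computes the message from the statistics of $\xi$. The solver turns the message and the realized state into a decision. Liu, Yang, Quek and Zhao \cite{LYQZ} proposed to send only $x$ and a Lagrange multiplier $\lambda$, and to apply an unrolled local method to
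\begin{equation}
\cP_S(x,\lambda,\xi):\ \min_{y\in\Y}\ \ell_\lambda(x,y,\xi)\triangleq g_0(x,y,\xi)+\sum_{i=1}^m\lambda_ig_i(x,y,\xi).\label{eq:PS}
\end{equation}
Duality motivates this choice when \eqref{eq:PS} is solved globally. When it is solved only to stationarity, it is not clear whether $n_x+m$ numbers are enough, or what should replace them. Four lines of earlier work bear on this question.

\textbf{Decomposition with Local Solvers:} The algorithms in \cite{TOSCA,LYQZ} solve the short-term problem afresh at the current long-term iterate. Their guarantees are asymptotic. The rate in \cite{PHK} contains an error term that measures the distance of the solver's output from the global optimizers. For finitely many scenarios, \cite{LLWW} uses warm starts to follow one branch of local minimizers in each scenario. Deterministic non-convex problems with coupling constraints are decomposed in \cite{ZCT}.

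\textbf{Gradient Methods in Policy Space:} For convex multistage problems, \cite{ZJ,CCG} run a gradient method on the entire policy and evaluate it only at the realized states, by recomputing the earlier iterations. We use this idea for our matching upper bound. Its cost is that the policy depends on the whole run.

\textbf{Communication and Coordination Complexity:} Lower bounds on the bits exchanged in convex optimization go back to \cite{TL}. The closest model to ours is the coordination complexity of \cite{CLRRW}, in which a fully informed coordinator broadcasts one message to agents who know only their own data. For $\cP$, a fully informed coordinator turns out to need very few bits, so a purely information-theoretic argument cannot give our bound.

\textbf{Oracle Lower Bounds:} Finding an $\eps$-stationary point of a smooth function in high dimension takes $\Theta(\eps^{-2})$ queries \cite{CDHS}. Finding a Brouwer fixed point can take exponentially many \cite{HPV}. Hardness results for general bilevel programs are given in \cite{BLPV}. Problem $\cP$ is a plain minimization problem whose KKT solutions can be found with polynomially many queries. The exponential cost that we exhibit is caused by the representation of the policy.

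To our knowledge, no earlier result bounds from below the size of an efficiently computable KKT policy. Our contributions are the following.
\begin{itemize}
\item \textbf{Existence of a single pair:} Some $(x,\lambda)$ makes gradient projection on \eqref{eq:PS}, stopped at a random time, an $\eps$-KKT policy (Theorem~\ref{thm:exist}). This pair solves a fixed-point problem. It need not be stationary for the unrolled objective used in \cite{LYQZ}.
\item \textbf{A lower bound for every decomposition scheme:} Unless one of the stages makes exponentially many queries, the message must have $\Omega((n_x+m)/\eps^2)$ bits, and the solver must visit $\Omega(1/\eps^2)$ values of $x$ (Theorem~\ref{thm:main}). This is the main result. It allows randomization, derivatives of every order and unlimited computation.
\item \textbf{Tightness:} An unrolled network with a separate pair $(x_t,\lambda_t)$ in each layer meets these bounds, up to one logarithm in the message length when $m>0$ (Theorem~\ref{thm:upper}).
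\end{itemize}

Section~\ref{sec:form} sets up the model. Section~\ref{sec:limits} states the existence theorem and the lower bound, and Section~\ref{sec:hard} builds the hard instance. Section~\ref{sec:unroll} gives the matching algorithm, and Section~\ref{sec:concl} concludes. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $D=n_x+m$, and $c,C$ are positive absolute constants that may change from line to line.

\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions on Problem $\cP$}

A policy may depend on an independent random seed as well as on $\xi$, which permits time sharing. We regard $z=(x,y(\cdot))$ as a point of the Hilbert space with norm $\|z\|^2=\|x\|^2+\E\|y\|^2$. Let $f=(f_1,\dots,f_m)$, let $f'$ be its derivative, and let $L_\lambda=f_0+\ip{\lambda}{f}$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\X$ and $\Y$ are nonempty compact convex subsets of the unit balls, and the $g_i$ are measurable. For every $\xi$ and every unit vector $(\alpha_0,\dots,\alpha_m)$, the function $\sum_i\alpha_ig_i(\cdot,\cdot,\xi)$ is twice continuously differentiable, and its value, gradient and Hessian have norm at most $1$ on $\X\times\Y$.
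\end{assumption}

\begin{assumption}[Linearized Slater condition]\label{as:slater}
There is $\kappa\in(0,1]$ such that, for every $z$ and every unit vector $\lambda\ge0$, some $z'$ satisfies $\ip{\lambda}{f(z)+f'(z)(z'-z)}\le-\kappa$. Here $z$ and $z'$ take values in $\X\times\Y$.
\end{assumption}

Assumption~\ref{as:smooth} is a normalized form of the smoothness conditions in \cite{LYQZ}, with $y\in\Y$ as the only short-term constraint. Assumption~\ref{as:slater} is void for $m=0$ and follows from Slater's condition for convex constraints. We put
\[
\rho=8/\kappa,\qquad\beta=1+\rho,\qquad\Lambda=\{\lambda\ge0:\|\lambda\|\le\rho\}.
\]
In the upper bounds, $O(\cdot)$ may depend on $\kappa$, and $\eps$ is smaller than a constant depending on $\kappa$.

\subsection{Approximate KKT Solution of Problem $\cP$}

For a closed convex set $Z$ with projection $\Pi_Z$, let $\res_Z(z,G)=\|z-\Pi_Z(z-G)\|$.

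\begin{defn}[$\eps$-KKT solution]
A triple $(x,y(\cdot),\lambda)$ with $\lambda\ge0$ is an $\eps$-KKT solution of $\cP$ if
\[
\res_\X(x,\E\,\partial_x\ell_\lambda)\le\eps,\qquad\E\big[\res_\Y(y,\partial_y\ell_\lambda)^2\big]\le\eps^2,\qquad\res_{\R^m_+}(\lambda,-f(x,y))\le\eps,
\]
where the derivatives are evaluated at $(x,y(\xi),\xi)$.
\end{defn}

For $\eps=0$ these are the usual KKT conditions. The last one combines feasibility and complementary slackness.

\subsection{Decomposition Schemes}

The sets $\X,\Y$ are known, and states are accessible only through queries. A \emph{query} to a state $\xi$ is a point $(x,y)\in\X\times\Y$. The answer consists of the values and all available derivatives of $g_0(\cdot,\cdot,\xi),\dots,g_m(\cdot,\cdot,\xi)$ at that point.

\begin{defn}[Decomposition scheme]\label{def:scheme}
A scheme consists of two randomized algorithms, which may share a seed that is independent of the instance.
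\begin{enumerate}
\item The \emph{long-term algorithm} draws independent states and queries them adaptively, in any order. It outputs $x$, $\lambda$ and a message.
\item The \emph{short-term algorithm} receives the message and one fresh state. It queries that state adaptively, anywhere in $\X\times\Y$, and outputs $y\in\Y$.
\end{enumerate}
For a given message and shared seed, the short-term algorithm defines a policy $y(\cdot)$. The scheme \emph{succeeds} if $(x,y(\cdot),\lambda)$ is an $\eps$-KKT solution. Its \emph{message length} $B$ is the largest number of bits in a message, with $B=\infty$ allowed. Its \emph{width} $K$ is the largest number of distinct long-term values among the queries in one run of the short-term algorithm.
\end{defn}

\begin{example}[Schemes of width one]\label{ex:pdd}
The PDD-SSCA algorithm of \cite{LYQZ}, with its gradient projection or quadratic majorization solver, has width one. So does any other solver that queries only at the chosen $x$. It may use restarts, higher derivatives, and arbitrarily many trained real parameters, such as step sizes and initial points.
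\end{example}

\section{Limits of Two-Stage Primal-Dual Decomposition}\label{sec:limits}

\subsection{Existence of a Single Primal-Dual Pair}

Fix $y^0\in\Y$ and a depth $J$. The \emph{cold-start policy} at $(x,\lambda)\in\X\times\Lambda$ computes
\begin{equation}
y^{j+1}=\Pi_\Y\big(y^j-\beta^{-1}\partial_y\ell_\lambda(x,y^j,\xi)\big)\label{eq:cold}
\end{equation}
and returns $y^j$ for $j$ uniform in $\{0,\dots,J-1\}$.

\begin{thm}[One pair suffices]\label{thm:exist}
Let Assumptions~\ref{as:smooth} and \ref{as:slater} hold.
\begin{enumerate}
\item For $J\ge4\beta^2/\eps^2$, some $(x,\lambda)\in\X\times\Lambda$ forms an $\eps$-KKT solution with its cold-start policy.
\item There is a scheme with $K=1$ and $B=O(D\log(D/\eps))$ that succeeds with probability at least $0.9$. It makes $O(\eps^{-2})$ short-term queries and $(D/\eps)^{O(D)}$ long-term queries.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:exist}. It combines averaging with a fixed-point theorem, as in the theory of markets with non-convex agents \cite{Aumann}.

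In \cite{LYQZ}, the pair is instead sought as a KKT point of the long-term problem obtained by substituting the depth-$J$ solver into \eqref{eq:P}. Theorem~2 of that paper asserts that the resulting KKT error for $\cP$ vanishes as $J\to\infty$. The next example shows that this assertion needs further hypotheses.

\begin{example}[The unrolled objective selects the wrong point]
Let $m=0$, $\X=[-1,1]$, $\Y=[-4,4]$ and $g_0=x^2/2+\varphi(y)$, where $\varphi'(y)=y(y+1)(y-2)$. Let $\xi$ be uniform on $[-3,3]$. The solver iterates $\mathcal A(y)=y-\varphi'(y)/100$ from $x+\xi$, which Assumption~2 of \cite{LYQZ} permits. The map $\mathcal A$ is increasing and maps $\Y$ into itself. Its positive orbits tend to $2$ and its negative orbits tend to $-1$. The unrolled objective $x^2/2+\frac16\int_{x-3}^{x+3}\varphi(\mathcal A^J(y))\,dy$ therefore has derivative
\[
x+\frac{\varphi(\mathcal A^J(x+3))-\varphi(\mathcal A^J(x-3))}{6}\ \longrightarrow\ x+\frac{\varphi(2)-\varphi(-1)}6=x-\frac38,
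\]
uniformly on $\X$. Its stationary points exist for large $J$ and tend to $3/8$, whereas every KKT solution of $\cP$ has $x=0$. The extra term comes from states that cross the boundary between the two basins.
\end{example}

\subsection{Lower Bound for All Decomposition Schemes}

One might hope to replace the exhaustive search in Theorem~\ref{thm:exist} by a better long-term algorithm, perhaps with a stronger solver or a somewhat longer message. The main theorem excludes this.

\begin{thm}[Short messages and small widths are intractable]\label{thm:main}
There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $0<\eps\le c$, $n_x\ge C\log(1/\eps)$ and $m\ge0$. Consider any scheme whose two algorithms each make at most $e^{cn_x}$ queries, and for which
\[
B\le c\,\frac{n_x+m}{\eps^2}\qquad\text{or}\qquad K\le\frac{c}{\eps^2}.
\]
Then there is an instance of $\cP$ on which the scheme succeeds with probability at most $e^{-cn_x}$. The instance has $n_y\le C(n_x/\eps^2+m)$, has linear constraint functions, and satisfies Assumptions~\ref{as:smooth} and \ref{as:slater} with $\kappa=\kappa_0$.
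\end{thm}

The proof is given in Section~\ref{sec:hard}. In particular, every scheme of Example~\ref{ex:pdd} needs $e^{\Omega(n_x)}$ queries to reach a certain constant accuracy. An efficient short-term solver has to examine its state at long-term decisions other than the one that is implemented.

\section{Construction of the Hard Instance}\label{sec:hard}

The instance has three parts. The first is a function of $x$ whose nearly stationary points lie along an exponentially long hidden curve. The second is a bank of $N\asymp\eps^{-2}$ short-term \emph{switches}, assigned periodically to short stretches of the curve. Short-term stationarity turns on the switches at the current position, and these tilt the objective along the curve. The tilt disappears only if a constant fraction of all switches is on. The third part is a set of \emph{keys}. A switch can be found only by a query that is made at its own stretch and carries its own key. A successful scheme must therefore reach the end of the curve, or convey $\Omega(N)$ keys and use them at $\Omega(N)$ positions.

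Hiding a long path is the method of \cite{HPV}; see \cite{Rub} for a Euclidean version. Paired descent lines running in opposite directions appear in \cite{FGHS}, and hiding coordinates in random directions is standard \cite{CDHS}. The keyed switches are the new ingredient.

\subsection{Hidden Curve}

Let $a$ be the convolution of $(1-|s|)^+$ with an even $C^\infty$ probability density supported in $[-1,1]$. Then $a\ge0$, $a(s)=0$ for $|s|\ge2$, and
\begin{equation}
\int a=1,\qquad\sum_{l\in\mathbb Z}a(s-l)=1,\qquad\sum_{l\in\mathbb Z}l\,a(s-l)=s,\qquad|a'|\le C\sqrt a.\label{eq:kernel}
\end{equation}
The last bound holds for any nonnegative function on $\R$ with bounded second derivative. Let $\Psi$ be $C^\infty$ and nondecreasing, with $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. Call a family of unit vectors \emph{incoherent} if its pairwise inner products are at most $1/16$ in absolute value.

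Fix integers $d,M$ and a unit vector $\mathbf e\in\R^{d+1}$. Let $v_1,\dots,v_{M+3}$ be incoherent unit vectors orthogonal to $\mathbf e$. Put $v_l=l\mathbf e$ for $l\le0$ and define
\[
\gamma(s)=\sum_la(s-l)v_l,\qquad s\le M+2.
\]
Then $\gamma(s)=s\mathbf e$ for $s\le-1$, and $\|\gamma(s)\|\le2$ for $s\ge-1$. The first three derivatives of $\gamma$ are bounded by $C$. The height $\ip{\mathbf e}{\gamma(s)}$ is a mollification of $\min(s,0)$, so it is nondecreasing.

\begin{lem}[Tube around the curve]\label{lem:tube}
There is an absolute constant $r\in(0,1/112]$ such that every point $w$ of the tube $\mathcal T=\{w:\operatorname{dist}(w,\gamma)<7r\}$ has a unique nearest point $\gamma(s(w))$, and $s(\cdot)$ is continuous. Where $s(w)<M+2$, the functions $s(w)$ and $\operatorname{dist}(w,\gamma)^2$ are $C^\infty$ with first and second derivatives bounded by $C$, and
\[
\ip{w-\gamma(s(w))}{\gamma'(s(w))}=0,\qquad\ip{\nabla s(w)}{\gamma'(s(w))}\ge1/2.
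\]
\end{lem}

Choose two $C^\infty$ profiles on $[0,\infty)$. The profile $\chi_0(q)$ is nonincreasing and equals $1$ on $[0,1]$, $(4-q)/3$ on $[2,3]$ and $0$ on $[4,\infty)$. The profile $P_0(q)\in[-1,1]$ equals $-1$ on $[0,2]$, $1$ on $[3,5]$ and $0$ on $[6,\infty)$. With $q=\operatorname{dist}(w,\gamma)/r$, define
\[
\chi(w)=\chi_0(q)\,\Psi(M+1-s(w)),\qquad P(w)=P_0(q)\,\Psi(M+1-s(w))
\]
in $\mathcal T$, and set both to zero outside $\mathcal T$. Let $\mathcal W$ be the ball of radius $4$ in $\R^{d+1}$, and let
\[
V(w)=(1-2\chi(w))\ip{\mathbf e}{w}-9\chi(w).
\]
The \emph{end region} is $\mathcal E=\{w\in\mathcal T:s(w)\ge M\}$.

\begin{lem}[Landscape of $V$]\label{lem:land}
There is an absolute constant $c_0>0$ such that every $w\in\mathcal W\setminus\mathcal E$ with $\res_{\mathcal W}(w,\nabla V(w))<c_0$ has the following properties: $\|w\|\le3$, $w\in\mathcal T$, $P$ is identically $1$ or identically $-1$ near $w$, and $P(w)\ip{\nabla V(w)}{\gamma'(s(w))}\ge0$.
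\end{lem}

Both lemmas are proved in Appendix~\ref{app:geom}.

\subsection{Switches and Keys}

Let $N$ be a large integer, $\delta=N^{-1/2}$ and $t=s(w)/\delta$. Choose a $C^\infty$ function $\hat a$ with values in $[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. For $i\in\mathbb Z/N\mathbb Z$, define the $N$-periodic functions
\[
a_i(t)=\sum_{l\equiv i}a(t-l),\qquad\hat a_i(t)=\sum_{l\equiv i}\hat a(t-l),\qquad S_i(t)=\int_0^t\Big(a_i(t')-\frac1N\Big)dt'.
\]
Each $S_i$ is a sawtooth with $|S_i|\le1$. It rises near $t=i$ and falls slowly elsewhere, and $\sum_iS_i'=0$.

The keys are incoherent unit vectors $b_i\in\R^k$. Let $\hat b_i=(b_i^+,b_i^-)\in\R^{2k}_+$ list the positive and negative parts of $b_i$, and let $A=[I,-I]$, so that $A\hat b_i=b_i$. For $U\in\R^{2k}$, put
\[
R(w)=P(w)^2\sum_i\hat a_i(t)\hat b_i,\qquad\Gamma_i(U)=\Psi(\ip{b_i}{AU})\,\Psi(8-\|U\|).
\]
At most six terms of $R$ are nonzero, so $\|R\|\le6$. Also $R\ge0$.

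Switch $i$ is a variable $Y_i$ in the unit ball of $\R^d$, together with a unit vector $o_i$ that belongs to the state. Write $\eta_i=\ip{o_i}{Y_i}$ and $\Non=\#\{i:\eta_i\ge1/4\}$. The switches act through
\begin{equation}
h(w,U,Y)=\sum_i\Big[\big(P(w)S_i(t)-1\big)\Psi(\eta_i)+P(w)^2a_i(t)\Gamma_i(U)(1-\eta_i)\Big].\label{eq:h}
\end{equation}
Terms with a factor $P(w)$ are zero outside $\mathcal T$.

\subsection{Overall Instance and Hardness Analysis}

A state has type I or type II, each with probability $1/2$. A state of type II carries independent uniform unit vectors $o_i$. Let $\E_{\rm I}$ and $\E_{\rm II}$ denote expectation given the type. The short-term variable contains the blocks $\delta Y_i$. For a small absolute constant $\mu\in(0,1]$, we use one of two variants.

\textbf{Primal variant (keys in $x$):} The long-term variable is $x=(w,\delta U)$, with $w\in\mathcal W$ and $\|U\|\le7$, and
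\begin{equation}
g_0=\begin{cases}V(w)+\delta^2\|U-R(w)\|^2,&\text{type I},\\ V(w)+\mu\delta^2h(w,U,Y),&\text{type II}.\end{cases}\label{eq:g0}
\end{equation}

\textbf{Dual variant (keys in $\lambda$):} The long-term variable is $x=w\in\mathcal W$. The short-term variable has two more blocks $\delta U^{\rm I}$ and $\delta U^{\rm II}$, with $\|U^{\rm I}\|\le7$ and $\|U^{\rm II}\|\le1/\delta$. Let $U$ be the copy that matches the type of the state. For type I, subtract $\delta^2\|U\|^2/2$ from \eqref{eq:g0} and put $(g_1,\dots,g_{2k})=\delta U$. For type II, add $\delta^2\|U\|^2/2$ to \eqref{eq:g0} and put $(g_1,\dots,g_{2k})=-\delta U$.

Given $n_x$ and $m$, let $d=\lfloor(n_x-1)/3\rfloor$. If $m\le2d$, use the primal variant with $k=d$. Otherwise use the dual variant with $k=\lfloor m/2\rfloor$. In both cases $k\ge d$ and $k\ge cD$. Any remaining coordinates of $x$ range over a unit ball and are unused. Any remaining constraint functions are the coordinates of a further short-term block $\tilde y$ in a unit ball.

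\begin{lem}[Regularity]\label{lem:reg}
After the variables are divided by $5$ and all $g_i$ are divided by an absolute constant, the instance satisfies Assumptions~\ref{as:smooth} and \ref{as:slater} with an absolute $\kappa_0$. An $\eps$-KKT solution of the rescaled instance gives a $C\eps$-KKT solution of the original one.
\end{lem}

\begin{lem}[Structure of KKT solutions]\label{lem:ratchet}
There are absolute constants $\mu,\nu,\theta>0$ such that, for $N\ge C$, every $\theta\delta$-KKT solution of the original instance satisfies
\[
w\in\mathcal E\qquad\text{or}\qquad\E_{\rm II}[\Non]>\nu N.
\]
\end{lem}

These lemmas are proved in Appendices~\ref{app:reg} and \ref{app:ratchet}. Now draw $v_1,\dots,v_{M+3}$ and the keys independently and uniformly from their spheres. Let $\mathcal G$ be the event that both families are incoherent.

\begin{lem}[Both alternatives are hidden]\label{lem:hide}
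Let $d\ge C$, $N\ge C$, $\max(Q,N)\le e^{d/20000}$ and $M=3Q+2$. Then $\Pr(\mathcal G)\ge1/2$, and every scheme with at most $Q$ queries in each algorithm has the following properties.
\begin{enumerate}
\item The probability that $\mathcal G$ holds and the output has $w\in\mathcal E$ is at most $e^{-cd}$.
\item If $K\le\nu N/10$, then on $\mathcal G$ the policy has $\E_{\rm II}[\Non]\le\nu N$.
\item If $B\le cNk$, then the probability that $\mathcal G$ holds and the policy has $\E_{\rm II}[\Non]>\nu N$ is at most $e^{-cd}$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:hide}. The main theorem now follows.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $N=\lfloor c_1/\eps^2\rfloor$, with $c_1$ so small that the tolerance $C\eps$ in Lemma~\ref{lem:reg} is at most $\theta\delta$. Take $Q=\lfloor e^{cn_x}\rfloor$ and $M=3Q+2$. For suitable $c$ and $C$ in the theorem, the hypotheses of Lemma~\ref{lem:hide} hold, and so does the hypothesis of its part 2 or part 3. By Lemmas~\ref{lem:reg}--\ref{lem:hide}, the probability that $\mathcal G$ holds and the scheme succeeds on the rescaled instance is at most $2e^{-c_2d}$ for an absolute $c_2>0$. Since $\Pr(\mathcal G)\ge1/2$, some instance in $\mathcal G$ has success probability at most $4e^{-c_2d}\le e^{-cn_x}$. The sets $\X,\Y$ do not depend on the hidden vectors, and $n_y\le Nd+2m+1$.
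\end{IEEEproof}

\section{Deep Unrolling with Untied Layers}\label{sec:unroll}

\subsection{A Scheme that Matches the Lower Bound}

The layers of \eqref{eq:cold} share one pair $(x,\lambda)$. We now give each layer its own pair. Starting from fixed $x_0\in\X$ and $y_0\in\Y$, let
\begin{equation}
x_{t+1}=\Pi_\X(x_t-\beta^{-1}\hat G_t),\qquad y_{t+1}=\Pi_\Y\big(y_t-\beta^{-1}\partial_y\ell_{\lambda_t}(x_t,y_t,\xi)\big).\label{eq:layer}
\end{equation}
The message is the list of the vectors $(\hat G_t,\lambda_t)$. Algorithm~\ref{alg} chooses them so that \eqref{eq:layer} is an inexact prox-linear step for an exact penalty function. This is a classical method (see, e.g., \cite{DP}), applied to the whole policy in the manner of \cite{ZJ,CCG}. Put $z_t=(x_t,y_t)$ and
\begin{align*}
H(u)&=\max_{\lambda\in\Lambda}\ip{\lambda}{u}=\rho\|u^+\|,\qquad G_t(\lambda)=\E\,\partial_x\ell_\lambda(x_t,y_t,\xi),\\
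u_t(\lambda)&=f(z_t)+f'(z_t)\big(\Pi(z_t-\beta^{-1}\nabla L_\lambda(z_t))-z_t\big),
\end{align*}
where $\Pi$ projects $x$ onto $\X$ and each value of $y$ onto $\Y$.

\begin{algorithm}
\caption{Layer-wise training of the untied network}\label{alg}
\textbf{Input:} $T=\lceil\eps^{-2}\rceil$; $\tau=\eps^2$ if $m>0$, and $\tau=\eps$ if $m=0$; maximal $\tau$-separated subsets $\Lambda_\tau$ of $\Lambda$ and $\mathcal N_\tau$ of the ball of radius $\beta$ in $\R^{n_x}$.

\textbf{For} $t=0,\dots,T-1$:

\quad\textbf{Step 1:} Draw fresh states, pass each through the first $t$ layers, and query it at $(x_t,y_t)$. Estimate $G_t(\lambda)$ and $u_t(\lambda)$ to accuracy $\tau$ for all $\lambda\in\Lambda_\tau$.

\quad\textbf{Step 2:} Let $\lambda_t\in\Lambda_\tau$ minimize the estimate of $H(u_t(\lambda))-\ip{\lambda}{u_t(\lambda)}$.

\quad\textbf{Step 3:} Let $\hat G_t\in\mathcal N_\tau$ be nearest to the estimate of $G_t(\lambda_t)$, and append the layer \eqref{eq:layer}.

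\textbf{Output:} $x_t$, $\lambda_t$ and the message $(\hat G_j,\lambda_j)_{j<t}$, for $t$ uniform in $\{0,\dots,T-1\}$.
\end{algorithm}

\begin{thm}[Matching upper bound]\label{thm:upper}
Under Assumptions~\ref{as:smooth} and \ref{as:slater}, Algorithm~\ref{alg} gives an $O(\eps)$-KKT solution with probability at least $0.9$. It makes $O((m+1)\eps^{-8}\log(1/\eps))$ long-term queries and $O(\eps^{-2})$ short-term queries, and
\[
K=O(\eps^{-2}),\qquad B=O\big((n_x+m)\eps^{-2}\log(1/\eps)\big).
\]
For $m=0$, the message can be encoded with $B=O(n_x\eps^{-2})$.
\end{thm}

The proof is in Appendix~\ref{app:upper}. We have not optimized the number of long-term queries.

\subsection{Discussion}

Suppose that $\kappa\le\kappa_0$ is fixed and that $n_x$ exceeds a sufficiently large multiple of $\log((m+1)/\eps)$. Then Algorithm~\ref{alg} stays within the query budget of Theorem~\ref{thm:main}. For every budget between that of Algorithm~\ref{alg} and $e^{cn_x}$, the optimal width is $\Theta(\eps^{-2})$. The optimal message length is $\Theta(n_x\eps^{-2})$ for $m=0$, and is $(n_x+m)\eps^{-2}$ up to a factor $O(\log(1/\eps))$ in general. With a budget of $(D/\eps)^{O(D)}$, these quantities drop to $1$ and $O(D\log(D/\eps))$.

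Theorem~\ref{thm:main} is a worst-case statement in the query model. It does not restrict solvers that exploit a known formula for the $g_i$, and it uses a short-term variable of large dimension. It also requires a long-term variable of at least logarithmic dimension. The optimal message length for $n_x=0$, where the states are coupled only through the constraints, remains open.

\section{Conclusions}\label{sec:concl}

For smooth non-convex two-stage problems that satisfy a linearized Slater condition, one primal-dual pair is enough to describe an approximate KKT policy, but finding such a description can take exponentially many queries. The same holds for every description shorter than a constant times $(n_x+m)/\eps^2$ bits, and for every solver that visits fewer than a constant times $1/\eps^2$ long-term decisions. Unrolling with untied layers reaches these thresholds, up to one logarithm, with polynomially many queries.

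\appendices

\section{Two Basic Facts}\label{app:basic}

Let $z,z'\in Z$ and $z^+=\Pi_Z(z-G)$. The projection inequality gives $\ip{G}{z^+-z'}\le\ip{z-z^+}{z^+-z'}\le\|z-z^+\|\|z-z'\|$. Hence
\begin{equation}
\ip{G}{z-z'}\le\res_Z(z,G)\,\big(\|G\|+\|z-z'\|\big).\label{eq:vi}
\end{equation}
We also use three standard properties of the residual. It is $1$-Lipschitz in $G$ and $2$-Lipschitz in $z$. On a product set, the squared residuals of the blocks add. For $\alpha\ge1$,
\begin{equation}
\res_Z(z,G/\alpha)\le\res_Z(z,G)\le\alpha\res_Z(z,G/\alpha).\label{eq:scale}
\end{equation}

\begin{lem}\label{lem:mult}
Let Assumptions~\ref{as:smooth} and \ref{as:slater} hold. If $\lambda\ge0$, $\ip{\lambda}{f(z)}\ge-1/2$, and $\ip{\nabla L_\lambda(z)}{z-z'}\le1/2$ for all $z'$, then $\|\lambda\|\le\rho/2$.
\end{lem}

\begin{IEEEproof}
For $\lambda\ne0$, take $z'$ from Assumption~\ref{as:slater}. Then
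\[
\kappa\|\lambda\|\le-\ip{\lambda}{f(z)}+\ip{\nabla L_\lambda(z)-\nabla f_0(z)}{z-z'}\le1+2\sqrt2<4.
\]
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

For $\lambda\in\Lambda$, the value, gradient and Hessian of $\ell_\lambda$ are bounded by $\beta$. A step of \eqref{eq:cold} lowers $\ell_\lambda$ by at least $\frac\beta2\|y^{j+1}-y^j\|^2$, so $\sum_j\|y^{j+1}-y^j\|^2\le4$. By \eqref{eq:scale}, the mean squared short-term residual is at most $4\beta^2/J\le\eps^2$ for every pair $p=(x,\lambda)$.

Let $F(p)=(\E\,\partial_x\ell_\lambda,-f)$, evaluated at $p$ and its cold-start policy. This map is continuous by dominated convergence. Brouwer's theorem gives $p=\Pi_{\X\times\Lambda}(p-F(p))$. At this point the long-term residual is zero and $\ip{\lambda}{f}\ge0$. By \eqref{eq:vi}, $\ip{\nabla L_\lambda}{z-z'}\le(\beta+3)\eps\le1/2$. Lemma~\ref{lem:mult} gives $\|\lambda\|\le\rho/2$. The norm constraint in $\Lambda$ is thus inactive, and $\res_{\R^m_+}(\lambda,-f)=0$. This proves part 1.

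For part 2, let the solver run the cold-start policy at $\Pi_{\X\times\Lambda}(p+\eps\zeta)$, where $\zeta$ is drawn privately and uniformly from the unit ball of $\R^D$. This solver has width one, and its root mean squared short-term residual at $p$ is $O(\eps)$. Define $F$ as before, using this policy. Uniform distributions on balls of radius $\eps$ centered at $p$ and $\tilde p$ differ by at most $D\|p-\tilde p\|/\eps$ in total variation. Hence $F$ is $O(D/\eps)$-Lipschitz.

Fix an $(\eps^2/D)$-net of $\X\times\Lambda$ with $(D/\eps)^{O(D)}$ points. The net point closest to a Brouwer fixed point has $\res_{\X\times\Lambda}(p,F(p))=O(\eps)$. By Chebyshev's inequality and a union bound, $(D/\eps)^{O(D)}$ queries estimate $F$ to accuracy $\eps$ on the whole net with probability at least $0.9$. Send the index of the point with the smallest estimated residual. Its true residual is $O(\eps)$, so \eqref{eq:vi} and Lemma~\ref{lem:mult} give $\|\lambda\|\le\rho/2$. Then $\Pi_\Lambda(\lambda+f)$ has norm less than $\rho$ and equals $(\lambda+f)^+$. We obtain an $O(\eps)$-KKT solution, and rescaling $\eps$ completes the proof.

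\section{Proofs of Lemmas~\ref{lem:tube} and \ref{lem:land}}\label{app:geom}

\subsection{Proof of Lemma~\ref{lem:tube}}

We first show that, for $s<s'\le M+2$,
\begin{equation}
\|\gamma(s')-\gamma(s)\|\ge c\min(1,s'-s).\label{eq:chord}
\end{equation}
Put $\Delta_0=\ip{\mathbf e}{\gamma(s')-\gamma(s)}$ and $\Delta_l=a(s'-l)-a(s-l)$ for $l\ge1$, and let $\Sigma=\sum_{l\ge0}|\Delta_l|$. At most eight $\Delta_l$ with $l\ge1$ are nonzero. Incoherence gives
\[
\|\gamma(s')-\gamma(s)\|^2\ge\Delta_0^2+\tfrac9{16}\sum_{l\ge1}\Delta_l^2\ge c\,\Sigma^2.
\]
Now use \eqref{eq:kernel}. If $s'\le6$, then $s'-s=\Delta_0+\sum_{l=1}^7l\Delta_l\le7\Sigma$. If $s'>6$ and $s'-s\le4$, then $s>2$ and $s'-s=\sum_{l\ge1}(l-s)\Delta_l\le6\Sigma$. If $s'>6$ and $s'-s>4$, the two sets of weights have disjoint supports, so $\Sigma\ge1$. This proves \eqref{eq:chord}, and in particular $\|\gamma'\|\ge c$.

Let $r$ be small and $w\in\mathcal T$. By \eqref{eq:chord}, the parameters with $\|w-\gamma(s)\|\le7r$ span an interval of length at most $Cr$, and $\|w-\gamma\|\le Cr$ on that interval. There the second derivative of $\frac12\|w-\gamma(s)\|^2$, which is $\|\gamma'\|^2-\ip{w-\gamma}{\gamma''}$, lies between $\|\gamma'\|^2/2$ and $2\|\gamma'\|^2$. The minimizer is therefore unique and depends continuously on $w$. If it is less than $M+2$, it solves $\ip{w-\gamma}{\gamma'}=0$. The implicit function theorem gives
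\[
\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\ip{w-\gamma}{\gamma''}},\qquad\nabla\operatorname{dist}(w,\gamma)^2=2(w-\gamma(s(w))).
\]
The stated bounds follow from these formulas and one more differentiation.

\subsection{Proof of Lemma~\ref{lem:land}}

Let $w\in\mathcal W\setminus\mathcal E$ and $w_0=\ip{\mathbf e}{w}$. If $q\ge4$, then $\nabla V=\mathbf e$. If $q<4$, then
\begin{equation}
\nabla V=(1-2\chi)\mathbf e+\alpha\mathbf n,\qquad\alpha=(2w_0+9)|\chi_0'(q)|/r\ \ge\ |\chi_0'(q)|/r.\label{eq:gradV}
\end{equation}
Here $\mathbf n$ is the unit vector along $w-\gamma(s(w))$, and the second term is absent for $q\le1$.

Suppose first that $3\le\|w\|\le4$. The tube meets this shell only around the straight part of $\gamma$. So the residual is a fixed continuous function of $(w_0,\|w-w_0\mathbf e\|)$ on a compact planar set, independent of $d$, $M$ and the $v_l$. We show that it has no zero. A zero means $\nabla V+\sigma w=0$, with $\sigma\ge0$ and with $\sigma=0$ unless $\|w\|=4$. If $q\ge4$, this forces $w=-4\mathbf e$, where $q=0$, a contradiction. If $q<4$, then $w=w_0\mathbf e+rq\mathbf n$ with $w_0<0$. The $\mathbf e$-component gives $1-2\chi=\sigma|w_0|\ge0$, so $q\ge5/2$. The $\mathbf n$-component gives $\alpha+\sigma rq=0$, so $\alpha=\sigma=0$. Then $\chi=1/2$ and $q=5/2$, where $\alpha>0$, again a contradiction. Hence the residual on the shell is at least an absolute constant $c_0\in(0,1]$.

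Now let $\|w\|\le3$. If $q\in[2,3]$, then $\alpha\ge1/(3r)\ge2$. Thus $\|\nabla V\|\ge1$ whenever $q\in[2,3]$ or $q\ge4$. In these cases the residual is at least $1$, because $w$ is at distance at least $1$ from the boundary of $\mathcal W$. In the remaining cases, either $q<2$, $P\equiv-1$ near $w$ and $1-2\chi<0$, or $3<q<4$, $P\equiv1$ near $w$ and $1-2\chi>0$. Since $\mathbf n\perp\gamma'$, \eqref{eq:gradV} gives $P\ip{\nabla V}{\gamma'}=|1-2\chi|\ip{\mathbf e}{\gamma'}\ge0$.

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

By Lemma~\ref{lem:tube} and the cutoffs, all the functions are $C^\infty$, and $V$ and $P$ have values and first two derivatives bounded by $C$ on $\mathcal W$. Let $\Theta(t,Y)=\sum_iS_i(t)\Psi(\eta_i)$. We have $\sum_i|S_i'|\le2$ and $\sum_i|S_i''|\le C$, and the Hessian of $\Theta$ in $Y$ is block diagonal. Therefore
\[
|\Theta|\le\Non\le N,\qquad\|\nabla_Y\Theta\|\le C\sqrt N,\qquad|\partial_t\Theta|+|\partial_t^2\Theta|+\|\partial_t\nabla_Y\Theta\|+\|\nabla_Y^2\Theta\|\le C.
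\]
The same bounds hold for $\sum_i\Psi(\eta_i)$. The other terms of $h$, and the term $\|U-R\|^2$ of type I, involve boundedly many nonzero summands. Their values and first two derivatives in $(P,t,U,Y)$ are bounded by $C$.

In the actual variables, each derivative through $t$, $U$ or $Y$ costs a factor $C/\delta$, and each derivative through $P$ costs a factor $C$. All these terms carry the prefactor $\delta^2=1/N$. Hence $g_0$ has value, gradient and Hessian bounded by $C$. The same calculation gives
\begin{equation}
\|\nabla_wg_0-\nabla V\|\le C\delta\quad\text{(type I)},\qquad\|\nabla_wg_0-\nabla V\|\le C(\delta+\Non/N)\quad\text{(type II)}.\label{eq:pert}
\end{equation}

The vector of constraint functions is linear in $y$, with operator norm at most $1$. Split a unit vector $\lambda\ge0$ as $(\lambda',\lambda'')$, where $\lambda''$ belongs to $\tilde y$ and $\lambda'$ is absent in the primal variant. The choice $U^{\rm I}=0$, $\delta U^{\rm II}=\lambda'$, $\tilde y=-\lambda''$ gives $\ip{\lambda}{f}\le-1/2$. Both domains lie in balls of radius $5$. The claims now follow by rescaling and \eqref{eq:scale}.

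\section{Proof of Lemma~\ref{lem:ratchet}}\label{app:ratchet}

We choose $\mu$ first, then $\nu$ and $\theta$ sufficiently small, and then $N$ sufficiently large. Suppose that a $\theta\delta$-KKT solution has $w\notin\mathcal E$ and $\E_{\rm II}[\Non]\le\nu N$. Let $\varrho=\res_\Y(y,\partial_y\ell_\lambda)/\delta$, so that $\E\varrho\le\theta$.

\emph{Step 1: The point $w$ lies in the tube.} The constraints do not depend on $w$. By \eqref{eq:pert},
\[
\res_{\mathcal W}(w,\nabla V)\le\theta\delta+C(\delta+\nu)<c_0.
\]
So $w$ has the properties listed in Lemma~\ref{lem:land}. As $\|w\|\le3$ and $\theta\delta<1$, the projection in the long-term residual of the block $w$ is inactive, and
\begin{equation}
\|\E\nabla_wg_0\|\le\theta\delta.\label{eq:small}
\end{equation}

\emph{Step 2: The variable $U$ carries the keys of the current position.} Let $\zeta=\nabla_Uh$ for type II and $\zeta=0$ for type I. Then $\|\zeta\|\le C_1$ for an absolute constant $C_1\ge1$. Fix $\mu=1/(320C_1)$, let $\theta\le1/256$, and put $\theta'=\theta+\mu\E\|\zeta\|$. We claim that
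\begin{equation}
\|U-R\|\le\varrho+\mu\|\zeta\|+4\theta'.\label{eq:key}
\end{equation}

In the primal variant, the expected gradient in the block $\delta U$ is $\delta(U-R+\mu\E\zeta)$. So $U$ is within $\theta$ of the projection of $R-\mu\E\zeta$ onto a ball that contains $R$. Thus $\|U-R\|\le\theta'$.

In the dual variant, let $\bar\lambda=(\lambda_1,\dots,\lambda_{2k})/\delta$, and let $\Pi_{\rm I},\Pi_{\rm II}$ project onto the balls of radii $7$ and $1/\delta$. The gradient of $\ell_\lambda$ in the block $\delta U$ is $\delta(U-2R+\bar\lambda)$ for type I and $\delta(U+\mu\zeta-\bar\lambda)$ for type II. Therefore
\begin{equation}
\|U-\Pi_{\rm I}(2R-\bar\lambda)\|\le\varrho\quad\text{(type I)},\qquad\|U-\Pi_{\rm II}(\bar\lambda)\|\le\varrho+\mu\|\zeta\|\quad\text{(type II)}.\label{eq:copies}
\end{equation}
It follows that $G=-(f_1,\dots,f_{2k})/\delta=\frac12(\E_{\rm II}U-\E_{\rm I}U)$ is within $\theta'$ of
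\[
\Xi(\bar\lambda)=\tfrac12\big[\Pi_{\rm II}(\bar\lambda)-\Pi_{\rm I}(2R-\bar\lambda)\big].
\]
The map $\Xi$ is monotone and $1$-Lipschitz, and it equals $\bar\lambda-R$ when $\|\bar\lambda-R\|\le1$. With $\omega=\|\bar\lambda-R\|$, this gives $\|\Xi(\bar\lambda)\|\le\omega$ and $\ip{\Xi(\bar\lambda)}{\bar\lambda-R}\ge\omega\min(\omega,1)$. The third KKT condition gives $\res_{\R^{2k}_+}(\bar\lambda,G)\le\theta$. Applying \eqref{eq:vi} with the test point $R\ge0$ yields
\[
\omega\min(\omega,1)\le\omega\theta'+\theta(2\omega+\theta').
\]
If $\omega\ge\theta$, then $\min(\omega,1)\le4\theta'<1$. So $\omega\le4\theta'$ in every case, and \eqref{eq:copies} gives \eqref{eq:key}.

By the choice of $\mu$ and $\theta$, \eqref{eq:key} implies $\|U-R\|\le\varrho+1/32$. The event $\Omega_0=\{\|U-R\|\le1/16\}$ thus has probability at least $1-32\theta$. Let $i$ be within $2$ of $t$ modulo $N$. On $\Omega_0$, incoherence of the keys gives
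\[
\ip{b_i}{AU}\ge1-\tfrac5{16}-\tfrac{\sqrt2}{16}>\tfrac12,\qquad\|U\|<7.
\]
So $\Gamma_i\equiv1$ near $U$ for all such $i$, and $\zeta=0$ on $\Omega_0$. Hence $\E\|\zeta\|\le C\theta$, and \eqref{eq:key} gives
\begin{equation}
\E\|U-R\|\le C\theta.\label{eq:key2}
\end{equation}

\emph{Step 3: The switches at the current position are on.} Consider type II on $\Omega_0$. The gradient in the block $\delta Y_i$ is $-\mu\delta F_io_i$, where
\[
F_i=(1-PS_i(t))\Psi'(\eta_i)+a_i(t)\in[a_i(t),C].
\]
Applying \eqref{eq:vi} with the test point $\delta o_i$ gives $a_i(t)(1-\eta_i)\le C\varrho$. We have $1-\Psi(\eta)\le2(1-\eta)$ for $\eta\le1$, and $|a_i'|\le C\sqrt{a_i}$. Consequently
\begin{equation}
a_i(t)(1-\Psi(\eta_i))\le C\varrho,\qquad|a_i'(t)|(1-\eta_i)\le C\sqrt\varrho.\label{eq:on}
\end{equation}

\emph{Step 4: The objective is tilted along the curve.} Recall that $P=\pm1$, that $\sum_ia_i=1$, and that at most four $a_i(t)$ are nonzero. For type II on $\Omega_0$, \eqref{eq:h} and \eqref{eq:on} give
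\[
P\,\partial_th=\sum_i\Big(a_i(t)-\frac1N\Big)\Psi(\eta_i)+P\sum_ia_i'(t)(1-\eta_i)\ \ge\ 1-\frac{\Non}N-C(\varrho+\sqrt\varrho).
\]
Outside $\Omega_0$ we have $|\partial_th|\le C$. Therefore $\E_{\rm II}[P\,\partial_th]\ge1-\nu-C\sqrt\theta\ge3/4$. For type I, \eqref{eq:key2} gives $\E_{\rm I}\big|\partial_t\|U-R\|^2\big|\le C\theta$.

Since $P$ is constant near $w$, the function $g_0-V$ depends on $w$ there only through $t=s(w)/\delta$. Lemmas~\ref{lem:tube} and \ref{lem:land} now give
\[
P\ip{\E\nabla_wg_0}{\gamma'}\ \ge\ P\ip{\nabla V}{\gamma'}+\delta\ip{\nabla s}{\gamma'}\Big(\frac{3\mu}8-C\theta\Big)\ \ge\ \frac{\mu\delta}8.
\]
By \eqref{eq:small}, the left side is at most $C\theta\delta$. This is a contradiction for small $\theta$.

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

If $v$ is uniform on the unit sphere of $\R^n$ and $\|u\|\le1$, then $\Pr(\ip{u}{v}\ge\alpha)\le e^{-n\alpha^2/2}$ for $0<\alpha<1$ \cite[Lemma 2.2]{Ball}. We use this only with $\alpha\ge1/48$, where it is at most $\pi_n=e^{-n/5000}$. In particular, $\Pr(\mathcal G^c)\le(M+3)^2\pi_d+N^2\pi_k\le1/2$.

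We may assume that each algorithm makes exactly $Q$ queries, whatever message and answers it receives. Its output is called point $Q+1$.

\emph{Part 1.} Suppose that $\mathcal G$ holds and that $\|w-\gamma(s)\|\le7r$ for some $s\ge2$. At most four weights $a(s-l)$ are nonzero, and they have $l>s-2\ge0$. For the largest of them,
\begin{equation}
\ip{w}{v_l}\ge\tfrac14-\tfrac34\cdot\tfrac1{16}-\tfrac1{16}>\tfrac18.\label{eq:near}
\end{equation}
Fix the keys, the sampled states and the seeds. Define a modified run in which query $j$ is answered as if the curve were cut off at $s=3j-1$, with a fixed default answer if this is undefined. That arc depends only on $v_1,\dots,v_{3j}$. So point $j$ of the modified run, with block $w_j$, is independent of the $v_l$ with $l>3j-3$. Since $\|w_j\|\le4$, outside an event of probability $(Q+1)(M+3)\pi_d\le e^{-cd}$ we have
\[
\ip{w_j}{v_l}\le1/8\qquad\text{for all }j\le Q+1\text{ and }l>3j-3.
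\]
If $\mathcal G$ also holds, \eqref{eq:near} shows that $w_j$ is farther than $7r$ from $\gamma([3j-1,M+2])$. The modified answers are then the true answers, and the two runs coincide by induction. The case $j=Q+1$ gives $w\notin\mathcal E$.

\emph{Part 2.} Consider a run of the short-term algorithm on a state of type II. A query \emph{hits} key $i$ if $\|U\|\le8$ and $\ip{b_i}{AU}\ge1/4$. Otherwise $\Gamma_i$ vanishes near the query. A query \emph{opens} switch $i$ if it hits key $i$, has $w\in\mathcal T$, and has $t$ within $2$ of $i$ modulo $N$. If a query does not open switch $i$ and has $\eta_i<1/4$, then the $i$-th summand of \eqref{eq:h} vanishes near it. Let $N_{\rm open}$ be the number of switches opened during the run.

Fix the instance, the message, the seeds and an index $i$. Consider the modified run in which the $i$-th summand is deleted. It is independent of $o_i$, because the state is fresh. So one of its $Q+1$ points has $\eta_i\ge1/4$ with probability at most $(Q+1)\pi_d$. If the true run never opens switch $i$, it agrees with the modified run up to and including its first point with $\eta_i\ge1/4$. Summing over $i$ gives, for every message and shared seed,
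\begin{equation}
\E_{\rm II}[\Non]\le\E_{\rm II}[N_{\rm open}]+N(Q+1)\pi_d\le\E_{\rm II}[N_{\rm open}]+\nu N/2.\label{eq:open}
\end{equation}
The queries at one value of $x$ open at most five switches. Thus $N_{\rm open}\le5K\le\nu N/2$, which proves part 2.

\emph{Part 3.} Fix incoherent vectors $v_l$, the shared seed and a message string. Fix also the $o_i$ and the private seed, and let the keys be independent and uniform. A state of type II depends on the keys only through the $\Gamma_i$, and it is well defined whether or not the keys are incoherent. Put $n=\lceil\nu N/4\rceil$. We claim that
\begin{equation}
\Pr(\text{at least $n$ distinct keys are hit})\le(NQ\pi_k)^n.\label{eq:hits}
\end{equation}

Order the keys that are hit by the time of their first hit, breaking ties by index. The first $n$ of them give a list $(j_1,i_1),\dots,(j_n,i_n)$ of times $j_1\le\dots\le j_n$ and distinct indices. There are at most $(NQ)^n$ such lists. For a fixed list, define a modified run whose answer to query $j$ replaces $\Gamma_i$ by zero unless $i=i_l$ for some $l$ with $j_l\le j$. If the true run produces this list, the two runs make the same first $j_n$ queries. In the modified run, query $j_l$ is a function of $b_{i_1},\dots,b_{i_{l-1}}$. A hit requires $\|AU\|\le8\sqrt2<12$. So, given those keys, query $j_l$ hits key $i_l$ with probability at most $\pi_k$. The list therefore occurs with probability at most $\pi_k^n$, which proves \eqref{eq:hits}.

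For given keys, call a message \emph{useful} if it leads to hits on at least $n$ keys with probability greater than $\nu/4$ over the $o_i$ and the private seed. There are fewer than $2^{B+1}$ messages, and $NQ\pi_k\le e^{-k/10000}$. By \eqref{eq:hits}, Markov's inequality and a union bound, the probability over the keys that any useful message exists is at most
\[
\frac4\nu\,2^{B+1}e^{-\nu Nk/40000}\le e^{-cd},
\]
provided that $B\le cNk$ with $c$ small. If no useful message exists, then whichever message is sent has $\E_{\rm II}[N_{\rm open}]\le(n-1)+\nu N/4\le\nu N/2$. Together with \eqref{eq:open}, this proves part 3.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Sampling.} The mean of $n$ independent centered Euclidean vectors of norm at most $b$ has norm at least $\tau$ with probability at most $2e^{-n\tau^2/(2b^2)}$ \cite[Theorem 3.5]{Pinelis}. Given the earlier layers, $G_t(\lambda)$ and $u_t(\lambda)$ are expectations of vectors of norm $O(1)$. Both integrands can be computed from the query at $(x_t,y_t)$, except that the second also involves $G_t(\lambda)$. It is $1$-Lipschitz in $G_t(\lambda)$, so we may substitute the estimate. A union bound over $t$ and $\Lambda_\tau$ shows that $O((m+1)\tau^{-2}\log(1/\eps))$ states per layer make all estimates accurate with probability at least $0.95$. Each state costs at most $T$ queries, which gives the stated count. Assume from now on that all estimates are accurate.

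\emph{Descent.} The map $u_t$ is $1$-Lipschitz, so some $\lambda$ satisfies $\lambda=\Pi_\Lambda(\lambda+u_t(\lambda))$. This means $H(u_t(\lambda))=\ip{\lambda}{u_t(\lambda)}$. Hence Step 2 finds $\lambda_t$ with $H(u_t(\lambda_t))-\ip{\lambda_t}{u_t(\lambda_t)}=O(\tau)$, and Step 3 gives $\|\hat G_t-G_t(\lambda_t)\|\le2\tau$. With $\Delta_t=z_{t+1}-z_t$, it follows that
\begin{align*}
H\big(f(z_t)+f'(z_t)\Delta_t\big)&\le\ip{\lambda_t}{f(z_t)+f'(z_t)\Delta_t}+O(\eps^2),\\
\ip{\nabla L_{\lambda_t}(z_t)}{\Delta_t}&\le-\beta\|\Delta_t\|^2+2\tau\|\Delta_t\|.
\end{align*}
The first inequality is trivial for $m=0$, and the second follows from the projection inequality. Let $\Phi=f_0+H\circ f$ and $\sigma_t=H(f(z_t))-\ip{\lambda_t}{f(z_t)}\ge0$. Linearizing $f_0$ and $f$ at $z_t$ changes $\Phi(z_{t+1})$ by at most $\frac\beta2\|\Delta_t\|^2$. Therefore
\[
\Phi(z_{t+1})\le\Phi(z_t)-\sigma_t-\tfrac14\|\Delta_t\|^2+O(\eps^2).
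\]
Since $|\Phi|\le\beta$, summation gives
\begin{equation}
\sum_{t<T}\big(\sigma_t+\|\Delta_t\|^2\big)=O(1).\label{eq:sum}
\end{equation}

\emph{KKT conditions.} With probability at least $0.95$, the output index has $\sigma_t+\|\Delta_t\|^2=O(\eps^2)$. By \eqref{eq:scale}, the first two KKT conditions then hold with tolerance $O(\eps)$. Also $\ip{\lambda_t}{f(z_t)}\ge-\sigma_t$. So \eqref{eq:vi} and Lemma~\ref{lem:mult} give $\|\lambda_t\|\le\rho/2$. Write $f(z_t)=f^+-f^-$. Then $\sigma_t\ge\frac\rho2\|f^+\|+\ip{\lambda_t}{f^-}$, and
\[
\res_{\R^m_+}(\lambda_t,-f(z_t))^2=\|\min(\lambda_t,-f(z_t))\|^2\le\|f^+\|^2+\ip{\lambda_t}{f^-}=O(\eps^2).
\]

\emph{Message length.} The solver makes one query per layer, so $K\le T$. Each pair $(\hat G_t,\lambda_t)$ takes $O(D\log(1/\eps))$ bits. For $m=0$, we have $\|\hat G_{t+1}-\hat G_t\|\le\|\Delta_t\|+4\eps$. Order $\mathcal N_\tau$ by distance from $\hat G_t$. By a volume comparison, $\hat G_{t+1}$ has rank at most $(9+2\|\Delta_t\|/\eps)^{n_x}$. A self-delimiting code for this rank has $O(n_x(1+\|\Delta_t\|^2/\eps^2))$ bits. By \eqref{eq:sum}, the total is $O(n_x/\eps^2)$. If inaccurate estimates cause this budget to be exceeded, the algorithm sends the empty message.

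\end{document}
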